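# Frozen Profiles and Long Paths: A Proof of the DRSample Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-hard password hashing and proofs of space rely on sparse acyclic graphs whose long paths survive deletion. DRSample, a practical graph of this kind, joins each of $N$ vertices to its predecessor and to one random earlier vertex, with probability roughly inversely proportional to the lag. Blocki, Harsha, Kang, Lee, Xing and Zhou conjectured that it keeps depth $\Omega(N\log\log N/\log N)$ after the deletion of $\Theta(N\log\log N/\log N)$ intervals of length $\Theta(\log N/\log\log N)$. The optimality of their function DRSample+BRG was conditional on this conjecture.

We prove the conjecture as a case of a bound for induced subgraphs. With high probability, every vertex set $U$ of density $\zeta\ge N^{-1/3}$ and mean run length $\rho$ contains a path with
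$$\Omega\Big(|U|\cdot N^{-O(\log(2/\zeta)/(\zeta\rho))}\Big)$$
vertices. The exponent has the right order in both $\zeta$ and $\rho$. The proof starts from a power-law kernel, two layers of which compose to a non-decaying profile. A compensating weight then makes the argument insensitive to the shape of the deleted set.

## 1 Introduction

A data-independent memory-hard function labels the vertices of a fixed acyclic graph by hashing the labels of their parents. An attacker saves memory by discarding labels and recomputing them later. Recomputation is slow when the unstored vertices contain a long path, so security depends on the depth that remains after deletions (Alwen and Serbinenko, 2015; Alwen, Blocki and Pietrzak, 2017).

Such a graph can be viewed as a recurrent sequence model. Each state reads the previous state and one older state drawn from a routing distribution. DRSample (Alwen, Blocki and Harsha, 2017) uses harmonic routing, which gives about equal probability to every dyadic range of lags. Its designers proved that depth $\Omega(N)$ survives the deletion of $cN/\log N$ intervals of length $\Theta(\log N)$. Blocki et al. (2019) conjectured that a factor $\log\log N$ more intervals, each shorter by that factor, still leave depth $\Omega(N\log\log N/\log N)$. They showed that this would give their function DRSample+BRG the largest cumulative cost possible at constant indegree.

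The published analysis follows Erdős, Graham and Szemerédi (1975). It groups the vertices into blocks long enough to contain reads at every dyadic scale, and it discards each block that the attacker touches. These blocks have length $\Omega(\log N)$, so the attacker in the conjecture can touch all of them. Shorter blocks have too few reads at any one scale. A proof therefore has to combine different scales, on a set from which a constant fraction of the vertices has been removed.

We combine the scales using a power-law memory that also appears in the Sessa sequence model (Horbatko, 2026). There, uniform attention inside a feedback loop produces a memory tail $\ell^{-\beta}$, and $L$ such layers compose to the profile $\ell^{L(1-\beta)-1}$. For $L=2$ and $\beta=1/2$ the profile is *frozen*: it does not decay. We run this memory along the depth axis of the graph, where the frozen profile tests whether one vertex is at least as deep as another. It follows that a shallow graph has many pairs of vertices whose depths are out of order. Random harmonic reads, however, leave few such pairs. Sessa also offsets a position-dependent kernel by a compensating profile, and we construct a weight that plays this role for an arbitrary deleted set.

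Several ingredients have earlier sources.

- The exact identity behind the frozen profile is the classical square root of the prefix-sum matrix (Bennett, 1977; Fichtenberger, Henzinger and Upadhyay, 2023).
- Testing an order relation against the Hilbert kernel goes back to Kwapień and Pełczyński (1970). It also appears in the ordered-search bound of Høyer, Neerbek and Shi (2002).
- Related multiscale acyclic graphs were used by Charikar, Makarychev and Makarychev (2007) and by Guruswami, Manokaran and Raghavendra (2008).
- The closest published depth bounds concern purpose-built graphs and deletion of single vertices. Schnitger (1983) keeps depth $N^{1-\varepsilon}$ after $\Omega_\varepsilon(N)$ deletions. Blocki and Cinkoske (2021) keep depth $N/(\log N)^{1+\log\log N}$ after $\Omega(N\log\log N/\log N)$ deletions.

The contributions are as follows.

- **Order.** We show that a labeling of an arbitrary set of integers by few labels has large harmonic inversion weight (Theorem 3).
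- **Depth.** We bound the depth of all large induced subgraphs of DRSample simultaneously (Theorem 4). The exponent is sharp up to a constant factor (Proposition 5).
- **The conjecture.** We prove it in a stronger form. The surviving depth is $\Omega(N/(\log N)^\varepsilon)$, and the deleted intervals may have any lengths totalling at most $N/2$ (Corollaries 4.5 and 4.6).
- **Memory hardness.** The conditional lower bound for DRSample+BRG becomes unconditional (Corollary 4.7).

We also obtain a depth bound at constant degree for the bucketed form of DRSample used in proofs of replication (Corollary 4.8).

## 2 Background

**Terminology.** Logarithms are natural unless a base is shown, and $[N]=\{1,\dots,N\}$. The *depth* of a vertex in an acyclic graph is the largest number of vertices on a directed path ending there. The depth of the graph is the largest depth of a vertex. We write $G[U]$ for the subgraph induced on $U$, and $G-S$ for the result of deleting $S$.

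### 2.1 Depth under deletion

**Definition 1 (Block-depth-robustness).** An acyclic graph $G$ on $[N]$ is $(k,d,b)$-*block-depth-robust* if $\operatorname{depth}(G-S)\ge d$ whenever $S$ is a union of at most $k$ intervals, each of length at most $b$.

**Conjecture (Blocki et al., 2019).** With high probability, DRSample is $(k,d,b)$-block-depth-robust for some
$$k=\Omega\Big(\frac{N\log\log N}{\log N}\Big),\qquad d=\Omega\Big(\frac{N\log\log N}{\log N}\Big),\qquad b=\Omega\Big(\frac{\log N}{\log\log N}\Big).$$

Valiant's lemma (Valiant, 1977) limits what any graph can achieve. Let $G$ have indegree at most two, let $n=\lceil\log_2N\rceil$, and let $0\le i\le n$ be an integer. Then some set of at most $2iN/n$ vertices can be deleted to leave depth at most $2^{n-i}$. Hence $k$ deletions can always reduce the depth to at most
$$4N^{1-k/(2N)}.\tag{1}$$

**Remark 2.1 (Depth as a hop count).** Let $B$ be the strictly lower-triangular adjacency matrix of a graph of depth $D$. Then $(I-B)^{-1}=\sum_{h=0}^{D-1}B^h$, and every term is nonzero. Depth-robustness thus measures how many hop counts of the feedback expansion survive deletion.

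### 2.2 Cumulative cost

A *parallel pebbling* is a sequence of vertex sets $P_0=\varnothing,P_1,\dots,P_T$. Every parent of a vertex in $P_t\setminus P_{t-1}$ must lie in $P_{t-1}$, and every sink must lie in some $P_t$. The *cumulative cost* $\operatorname{cc}(G)$ is the minimum of $\sum_t|P_t|$.

Alwen and Blocki (2016) proved that every $N$-vertex acyclic graph of constant indegree satisfies
$$\operatorname{cc}(G)=O(N^2\log\log N/\log N).\tag{2}$$

## 3 Graph Architecture

### 3.1 Chain and random reads

The graph $G$ has vertex set $[N]$. It has a *chain edge* $t-1\to t$ for each $t\ge2$ and a *read* $r(t)\to t$ for each $t\ge3$. The variables $r(t)\in[t-2]$ are independent, with routing weights
$$\alpha_{t,j}=\Pr[r(t)=j].$$

**Assumption 1 (Lower harmonic envelope).** For a constant $c_1\in(0,1]$,
$$\alpha_{t,j}\ge\frac{c_1}{(t-j)\log N}\qquad(1\le j\le t-2).$$

**Assumption 2 (Upper harmonic envelope).** For a constant $c_2\ge1$,
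$$\alpha_{t,j}\le\frac{c_2}{(t-j)\log t}\qquad(1\le j\le t-2).$$

Assumption 2 is used only to prove sharpness.

**DRSample.** For each $t\ge3$, draw $a$ uniformly from $\{1,\dots,\lfloor\log_2t\rfloor+1\}$ and set $g=\min\{t-1,2^a\}$. Draw $\ell$ uniformly from the integers in $[\max\{g/2,2\},g]$, and set $r(t)=t-\ell$.

**Lemma 3.1 (DRSample has harmonic routing).** For $N\ge8$, DRSample satisfies both assumptions with $c_1=1/2$ and $c_2=8$.

The proof is in Appendix A.

### 3.2 Derived graphs

**Bit-reversal overlay.** Let $N=2^n$, and let $\operatorname{rev}(i)$ reverse the $n$-bit expansion of $i$. The graph $\operatorname{BRG}(G)$ adds to $G$ a path $N\to u_0\to\dots\to u_{N-1}$ and the edges $\operatorname{rev}(i)+1\to u_i$. It has $2N$ vertices and indegree two. When $G$ is DRSample, this is DRSample+BRG.

**Buckets.** Let $N=\delta n$. Contracting consecutive groups of $\delta$ vertices and dropping loops gives a graph $G^{(\delta)}$ on $[n]$ of indegree at most $\delta+1$. Graphs of this form are used in proofs of replication (Fisch, 2018).

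## 4 Theory

The argument has four steps:

1. represent the order of depths by a frozen profile;
2. show that few distinct depths force many inversions;
3. show that random reads permit few inversions;
4. compare the two estimates on all surviving sets at once.

**Definition 2 (Inversion energy).** For $Z\subseteq[M]$ and $\chi:Z\to[D]$, set
$$\mathcal E(\chi)=\sum_{\substack{i<j\text{ in }Z\\ \chi_i\ge\chi_j}}\frac1{j-i}.$$
Ties count as inversions.

### 4.1 A frozen profile from uniform feedback

Take the scalar Sessa recursion with uniform routing, gain $1/2$ and a unit impulse at time zero:
$$y_0=1,\qquad y_t=\frac1{2t}\sum_{j<t}y_j\quad(t\ge1).\tag{3}$$
Horbatko (2026) computes this response and obtains frozen profiles up to constant factors. We need the exact constant, so we compose two shift-invariant copies of the response.

**Lemma 4.1 (Order as a two-layer profile).** For each $D\ge1$ there are vectors $u_a,v_a\in\mathbb R^D$, $a\in[D]$, such that
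$$\langle u_a,v_{a'}\rangle=\mathbf 1[a\ge a'],\qquad \|u_a\|^2,\ \|v_a\|^2\le\frac{\log D+5}{\pi}.$$

*Proof sketch.* The response satisfies $y*y\equiv1$ and $y_t^2\le1/(\pi t)$. Take its backward and forward shifts. The proof is in Appendix B.1.

### 4.2 Few labels force inversions

#### 4.2.1 A line without gaps

**Lemma 4.2 (Order inequality on an interval).** Let consecutive intervals $I_1,\dots,I_m$, of lengths in $(0,\theta]$, partition $[0,W]$. For $i<j$ put
$$h_{ji}=\int_{I_j}\int_{I_i}\frac{dy\,dx}{x-y}.$$
Then every $\chi:[m]\to[D]$ satisfies
$$\sum_{\substack{i<j\\ \chi_i\ge\chi_j}}h_{ji}\ \ge\ \frac W2\Big(\log\frac W{\theta D}-5\Big).$$

*Proof sketch.* The total weight is at least $W\log(W/\theta)$. The kernel $1/(x-y)$ has operator norm $\pi$, which cancels the factor $1/\pi$ in Lemma 4.1. Increasing pairs therefore outweigh decreasing pairs by at most $W(\log D+5)$. The proof is in Appendix B.2.

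#### 4.2.2 Compensating for deleted vertices

Lemma 4.2 subtracts two nearly equal logarithms, so it cannot absorb the loss of a constant fraction of the pairs. Simply closing the gaps also fails, because distant vertices can become neighbors and receive too much weight. We instead measure length by a weight that vanishes on the deleted set and decreases gradually near it.

**Lemma 4.3 (Compensating profile).** Let $Z\subseteq[M]$ be nonempty and put $\theta=|Z|/M$. There is a measurable $w:[0,M]\to[0,\theta]$ such that:

1. $w=0$ on $[i-1,i]$ for every $i\notin Z$;
2. $\int_0^Mw\ge\theta|Z|/6$;
3. for all $0\le y<x\le M$,
$$\int_y^xw\ \ge\ \tfrac13(x-y)\,w(x)\,w(y).$$

*Proof sketch.* Let each component of the deleted set grow at both ends, at a speed equal to its current length. Let $w(x)$ be the time at which $x$ is covered, capped at $\theta$. The covered part of an interval grows exponentially until the interval is full. So if one point survives for a long time, many points of every interval containing it do too. The proof is in Appendix C.1.

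#### 4.2.3 Arbitrary sets

**Theorem 3 (Order inequality under deletion).** Let $Z\subseteq[M]$ be nonempty and put $\theta=|Z|/M$. Every $\chi:Z\to[D]$ satisfies
$$\mathcal E(\chi)\ \ge\ \frac{\theta|Z|}{72}\Big(\log\frac{|Z|}D-7\Big).$$

*Proof sketch.* Apply Lemma 4.2 in the coordinate $\phi(x)=\int_0^xw$. Property 3 bounds the transformed kernel by three times the original one. The proof is in Appendix C.2.

### 4.3 Random reads permit few inversions

Fix an integer $1\le q\le N/3$ and put $M=\lfloor N/(3q)\rfloor$. Block $i\in[M]$ consists of the vertices $3q(i-1)+1,\dots,3qi$. Its first, middle and last $q$ vertices are its *head*, *body* and *tail*.

The *block graph* has an edge $i\to j$, for $i<j$, when $G$ has an edge from the tail of block $i$ to the head of block $j$. This is the standard metagraph of Alwen, Blocki and Pietrzak (2017) and Alwen, Blocki and Harsha (2017). For $Z\subseteq[M]$, let $\chi^Z_j$ be the depth of $j$ in the block graph induced on $Z$.

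**Lemma 4.4 (Energy of the depth function).** Under Assumption 1, put $\lambda=c_1q/(3\log N)$. For every fixed $Z$ and every $x>0$,
$$\Pr\big[\lambda\,\mathcal E(\chi^Z)\ge x\big]\le2^{|Z|}e^{-x/2}.$$

*Proof sketch.* Reveal the blocks from left to right. A new block has large inversion weight only if its reads miss a heavy set of deepest earlier blocks. Given the past, this weight has an exponential tail. The proof is in Appendix D.1.

### 4.4 Depth of induced subgraphs

A *run* of $U\subseteq[N]$ is a maximal interval contained in $U$. The *density* of $U$ is $|U|/N$. Its *mean run length* is $|U|$ divided by the number of runs.

**Theorem 4 (Depth of every large set).** Suppose Assumption 1 holds, and put $c=e^{-10}$ and $C=10^5/c_1$. For all sufficiently large $N$, the following holds with probability at least $1-\exp(-N^{1/4})$. Every $U\subseteq[N]$ of density $\zeta\ge N^{-1/3}$ and mean run length $\rho$ satisfies
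$$\operatorname{depth}(G[U])\ \ge\ c\,|U|\,N^{-C\log(2/\zeta)/(\zeta\rho)}.$$

*Proof sketch.* Use blocks of length about $\rho/4$, and let $Z$ index those contained in $U$. Theorem 3 bounds $\mathcal E(\chi^Z)$ from below. Lemma 4.4 bounds it from above, strongly enough for a union bound over $Z$. The proof is in Appendix D.2.

**Proposition 5 (Sharpness of the exponent).** Suppose Assumption 2 holds. Let $p\ge8c_2$ and $\rho\ge1$ be integers with $p\rho\le N^{1/3}$. For sufficiently large $N$, with probability at least $1-\exp(-\sqrt N)$, there is a set $U$ of density between $1/(16p)$ and $1/(4p)$, all of whose runs have length $\rho$, such that
$$\operatorname{depth}(G[U])\le\max\Big\{\rho,\ 8|U|\,N^{-p\log p/(8c_2\rho)}\Big\}.$$

*Proof sketch.* Within each long window, greedily keep well-spaced intervals that do not read one another. The proof is in Appendix E.

**Comparison.** In Proposition 5, $p\log p$ has the same order as $\log(2/\zeta)/\zeta$. The two exponents therefore agree up to a constant factor. The term $\rho$ is unavoidable, since every run is a path.

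### 4.5 The conjecture and its consequences

Each statement below holds on the event of Theorem 4, for $N$ sufficiently large in terms of the fixed parameters. By Lemma 3.1, each applies to DRSample.

**Corollary 4.5 (Deleting intervals of any lengths).** Fix $\eta\in(0,1)$ and put $C_\eta=2C\log(2/\eta)/\eta^2$. Let $S$ be a union of at most $k$ intervals, where $k\ge1$. Then fewer than $\eta N$ vertices of $G-S$ have depth below $c\eta N^{1-C_\eta k/N}$. In particular, if $|S|\le N/2$, then
$$\operatorname{depth}(G-S)\ge\frac c2\,N^{1-12Ck/N}.\tag{4}$$

*Proof.* Let $U$ be the set of vertices of $G-S$ whose depth is below the stated threshold. Depth increases along chain edges, so $U$ meets each run of $[N]\setminus S$ in an initial segment. Hence $U$ has at most $k+1\le2k$ runs.

If $|U|\ge\eta N$, its mean run length is at least $\eta N/(2k)$. Theorem 4 then gives a path in $G[U]$ whose length reaches the threshold, contradicting the definition of $U$. For (4), take $\eta=1/2$ and note that $C_{1/2}\le12C$. ∎

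By (1), the exponent in (4) cannot be improved beyond its constant, even for deletion of single vertices.

**Corollary 4.6 (The DRSample conjecture).** For every fixed $\varepsilon\in(0,1)$, the graph $G$ is $(k,d,b)$-block-depth-robust with
$$k=\Big\lfloor\frac{\varepsilon}{12C}\,\frac{N\log\log N}{\log N}\Big\rfloor,\qquad d=\frac{cN}{2(\log N)^{\varepsilon}},\qquad b=\Big\lfloor\frac{6C}{\varepsilon}\,\frac{\log N}{\log\log N}\Big\rfloor.$$

*Proof.* We have $kb\le N/2$ and $N^{-12Ck/N}\ge(\log N)^{-\varepsilon}$. Apply (4). ∎

This $d$ exceeds $N\log\log N/\log N$ for large $N$, so the conjecture follows.

**Corollary 4.7 (Cumulative cost of DRSample+BRG).** If $N$ is a power of two, then
$$\operatorname{cc}(\operatorname{BRG}(G))=\Theta(N^2\log\log N/\log N).$$

*Proof sketch.* The upper bound is (2). The reduction of the lower bound to block-depth-robustness is due to Blocki et al. (2019). Appendix F derives it from (4) in full.

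**Corollary 4.8 (Bucketed graphs).** Let $N=\delta n$. Every $X\subseteq[n]$ of density $\zeta=|X|/n\ge N^{-1/3}$ satisfies
$$\operatorname{depth}(G^{(\delta)}[X])\ge c\,|X|\,N^{-C\log(2/\zeta)/(\zeta\delta)}.$$

*Proof.* The preimage of $X$ has density $\zeta$ and mean run length at least $\delta$. A path with $L$ vertices in the preimage contracts to a path with at least $L/\delta$ vertices. Apply Theorem 4. ∎

**Consequence.** For fixed $\zeta$ and $\varepsilon$, a constant indegree $O(\log(2/\zeta)/(\zeta\varepsilon))$ gives paths of length $\Omega(n^{1-\varepsilon})$ in every set of density $\zeta$. With $\delta$ of order $\log n$, the same bound recovers the linear depth known from Erdős, Graham and Szemerédi (1975).

## 5 Discussion

Earlier analyses of DRSample require expansion at every lag scale. The present proof sums the inversion weight over all scales, so it still applies when each scale carries few reads. The frozen profile bounds this sum from below. The compensating profile keeps the bound valid however the deleted set is arranged.

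As a result, once a constant fraction of the vertices survives, the depth guarantee depends only on the number of deleted intervals. Harmonic routing matters here. In Argon2i, whose lag distribution is much flatter, $k$ deletions can reduce the depth to $O((N/k)^3)$ (Blocki and Zhou, 2017). At the budget in the conjecture, this is polylogarithmic.

The results are asymptotic, and the constants are far too large to certify deployed parameter choices. The reads are modeled as independent, and Corollary 4.7 is a statement about parallel pebbling. Finding the best constant in the exponent of Theorem 4 remains open.

# Appendix

## A Routing envelopes of DRSample

*Proof of Lemma 3.1.* For $g\ge2$, the range $[\max\{g/2,2\},g]$ contains between $g/2$ and $g/2+1$ integers. Fix $2\le\ell\le t-1$.

The choice $a=\lceil\log_2\ell\rceil$ gives $\ell\le g<2\ell$. The range then contains $\ell$ and has at most $\ell$ integers. Thus, for $N\ge8$,
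$$\alpha_{t,t-\ell}\ge\frac1{\ell(\log_2N+1)}\ge\frac1{2\ell\log N}.$$

Conversely, the range contains $\ell$ only if $\ell\le g\le2\ell$. At most two values of $a$ have $2^a\in[\ell,2\ell]$. At most two have $g=t-1$, since this requires $t-1\le2^a\le2t$. Each of these values is drawn with probability at most $1/\log_2t$, and it then produces $\ell$ with probability at most $2/\ell$. Hence $\alpha_{t,t-\ell}\le8/(\ell\log t)$. ∎

## B Frozen profiles and order

### B.1 Proof of Lemma 4.1

Let $Y(z)=\sum_{t\ge0}y_tz^t$. Recursion (3) says that $2Y'(z)=Y(z)/(1-z)$, with $Y(0)=1$. Therefore $Y(z)=(1-z)^{-1/2}$, which gives
$$y_t=4^{-t}\binom{2t}t,\qquad \sum_{j=0}^ty_jy_{t-j}=1\quad(t\ge0).$$
For $t\ge1$,
$$\frac{(t+1)y_{t+1}^2}{t\,y_t^2}=\frac{(2t+1)^2}{4t(t+1)}>1.$$
Wallis's formula gives $ty_t^2\to1/\pi$. Hence $y_t^2\le1/(\pi t)$.

Put $y_t=0$ for $t<0$, and define
$$u_a=(y_{a-l})_{l\in[D]},\qquad v_a=(y_{l-a})_{l\in[D]}.$$
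The convolution identity gives $\langle u_a,v_{a'}\rangle=\mathbf 1[a\ge a']$. Each squared norm is at most
$$1+\frac1\pi\sum_{t=1}^{D-1}\frac1t\le\frac{\pi+1+\log D}\pi\le\frac{\log D+5}\pi.\qquad∎$$

### B.2 Proof of Lemma 4.2

Write $w_i=|I_i|$ and $W_j=w_1+\dots+w_j$, with $W_0=0$ and $0\log0=0$.

**Total weight.** Direct integration gives
$$\sum_{i<j}h_{ji}=\int_{W_{j-1}}^{W_j}\int_0^{W_{j-1}}\frac{dy\,dx}{x-y}=W_j\log W_j-W_{j-1}\log W_{j-1}-w_j\log w_j$$
for each fixed $j$. Summing over $j$, the total weight $A$ of all pairs satisfies
$$A=W\log W-\sum_jw_j\log w_j\ge W\log(W/\theta).\tag{5}$$

**Signed weight.** Extend $h$ by $h_{ij}=-h_{ji}$ and $h_{ii}=0$. The Hilbert transform
$$Hf(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(y)}{x-y}\,dy$$
is a skew-adjoint isometry of $L^2(\mathbb R)$, and $h_{ji}=\pi\langle H\mathbf 1_{I_i},\mathbf 1_{I_j}\rangle$. Applying it to step functions gives, for all real $a_j,b_i$,
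$$\sum_{i,j}h_{ji}a_jb_i\le\pi\Big(\sum_jw_ja_j^2\Big)^{1/2}\Big(\sum_iw_ib_i^2\Big)^{1/2}.$$
Use this for each coordinate of the vectors $u_{\chi_j}$ and $v_{\chi_i}$ from Lemma 4.1. Summing over coordinates and applying Cauchy–Schwarz,
$$\sum_{i,j}h_{ji}\mathbf 1[\chi_j\ge\chi_i]\le\pi\Big(\sum_jw_j\|u_{\chi_j}\|^2\Big)^{1/2}\Big(\sum_iw_i\|v_{\chi_i}\|^2\Big)^{1/2}\le W(\log D+5).\tag{6}$$

**Comparison.** By antisymmetry, the left side of (6) equals
$$\sum_{i<j}h_{ji}\operatorname{sgn}(\chi_j-\chi_i)\ \ge\ A-2\sum_{\substack{i<j\\ \chi_i\ge\chi_j}}h_{ji}.$$
Combining this with (5) and (6) proves the lemma. ∎

## C Compensation for an arbitrary deleted set

### C.1 Proof of Lemma 4.3

**Step 1: the growth process.** Let
$$E_0=\bigcup_{i\in[M]\setminus Z}[i-1,i].$$
Define $E_s\subseteq\mathbb R$ for $s\ge0$ as follows. Each connected component $[l,r]$ evolves by
$$\dot l=-(r-l),\qquad \dot r=r-l.$$
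When components touch, they merge, and their union continues under the same rule.

There are finitely many mergers. Between mergers, each component keeps its midpoint and its length grows at exponential rate two. Thus the process is defined for all $s$, and
$$|E_s|=e^{2s}(1-\theta)M\le e^{2s-\theta}M.\tag{7}$$

Set
$$\sigma(x)=\inf\{s:x\in E_s\},\qquad w(x)=\min\{\sigma(x),\theta\},$$
with $\inf\varnothing=\infty$. Property 1 is immediate.

The sets $E_s$ are closed and increasing, and their endpoints move continuously. Hence $\sigma(x)>s$ exactly when $x\notin E_s$. For every interval $J\subseteq[0,M]$, it follows that
$$\int_Jw=\int_0^\theta|J\setminus E_s|\,ds.\tag{8}$$
We will also use
$$a-1+e^{-a}\ge\frac{a^2}2-\frac{a^3}6\ge\frac{a^2}3\qquad(0\le a\le1).\tag{9}$$

**Step 2: total mass.** By (7)–(9),
$$\int_0^Mw\ge M\int_0^{\theta/2}(1-e^{2s-\theta})\,ds=\frac M2(\theta-1+e^{-\theta})\ge\frac{\theta^2M}6.$$
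This is property 2.

**Step 3: mass on an interval.** Let $J=[y,x]$ and $a=\max\{w(x),w(y)\}$. Put $\mu(s)=|J\cap E_s|$. This function is continuous. It is smooth except at the finitely many times when components merge or an endpoint crosses $x$ or $y$.

For $s<a$, at least one endpoint of $J$ lies outside $E_s$, so no component contains $J$. Every component $[l,r]$ that meets $J$ in positive length therefore has an endpoint in the open interval $(y,x)$. This endpoint moves outward at speed
$$r-l\ge|[l,r]\cap J|.$$
All other endpoint motions also contribute nonnegatively to $\mu'$. Summing over components gives $\mu'(s)\ge\mu(s)$ at every smooth time $s<a$. Consequently,
$$\mu(s)\le e^{s-a}\mu(a)\le e^{s-a}|J|\qquad(0\le s\le a).$$
Since $a\le\theta\le1$, equations (8) and (9) give
$$\int_Jw\ge|J|\int_0^a(1-e^{s-a})\,ds\ge\frac{|J|a^2}3\ge\frac{(x-y)w(x)w(y)}3.$$
This is property 3. ∎

### C.2 Proof of Theorem 3

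We may assume $\log(|Z|/D)>7$, since otherwise the claim is trivial. Take $w$ from Lemma 4.3, and put
$$\phi(x)=\int_0^xw,\qquad W=\phi(M),\qquad I_i=[\phi(i-1),\phi(i)].$$
Each $I_i$ has length at most $\theta$. Discard those of length zero, keeping the original indices of the others. The remaining intervals partition $[0,W]$, and their indices lie in $Z$ by property 1.

The map $\phi$ carries the measure $w(x)\,dx$ on $[i-1,i]$ to Lebesgue measure on $I_i$. For remaining indices $i<j$, property 3 gives
$$h_{ji}=\int_{j-1}^j\int_{i-1}^i\frac{w(x)w(y)}{\phi(x)-\phi(y)}\,dy\,dx\le3\int_{j-1}^j\int_{i-1}^i\frac{dy\,dx}{x-y}.$$
The first integrand is taken to be zero where $w(x)w(y)=0$. The last integral equals $2\log2$ when $j-i=1$, and it is at most $1/(j-i-1)$ otherwise. In both cases $h_{ji}\le6/(j-i)$.

Lemma 4.2 now yields
$$6\,\mathcal E(\chi)\ge\frac W2\Big(\log\frac W{\theta D}-5\Big).$$
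Use $W\ge\theta|Z|/6$ and $\log6<2$ to conclude. ∎

## D Depth under random harmonic routing

### D.1 Proof of Lemma 4.4

Write $\chi=\chi^Z$. For $j\in Z$,
$$\chi_j=1+\max\{\chi_i:i\in Z,\ i\to j\},$$
where the maximum of the empty set is zero.

**One block.** Fix $j\in Z$, and condition on the reads of all vertices in earlier blocks. This determines $\chi_i$ for $i<j$. For integers $a\ge1$, define
$$A_a=\{i\in Z:i<j,\ \chi_i\ge a\},\qquad \omega_a=\sum_{i\in A_a}\frac1{j-i}.$$
The sequence $\omega_a$ is nonincreasing and eventually zero. Pairs whose right endpoint is $j$ contribute $\mathcal E_j=\omega_{\chi_j}$ to the energy.

The event $\chi_j\le a$ says that the block graph has no edge from $A_a$ to $j$. We claim that
$$\Pr[\chi_j\le a\mid\text{earlier blocks}]\le e^{-\lambda\omega_a}.\tag{10}$$
This is trivial if $A_a$ is empty. If $j-1\in A_a$, the chain supplies an edge and the probability is zero.

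Otherwise, let $t$ lie in the head of block $j$, and let $v$ lie in the tail of a block $i\in A_a$. Then $2\le t-v\le3q(j-i)$. By Assumption 1, the probability that $r(t)$ lies in one of these tails is at least
$$\sum_{i\in A_a}\frac{q\,c_1}{3q(j-i)\log N}=\frac{c_1\omega_a}{3\log N}.$$
The $q$ reads in the head are independent of one another and of the earlier blocks. This proves (10).

**Exponential moment.** Given $z>0$, let $a$ be the largest integer with $\lambda\omega_a\ge z$. If there is none, then $\lambda\mathcal E_j<z$ surely. Otherwise $\lambda\mathcal E_j\ge z$ is equivalent to $\chi_j\le a$, which has conditional probability at most $e^{-z}$ by (10). Hence
$$\mathbb E\big[e^{\lambda\mathcal E_j/2}\mid\text{earlier blocks}\big]\le2.$$

Each $\mathcal E_j$ is determined by the blocks up to $j$, and $\mathcal E(\chi)=\sum_{j\in Z}\mathcal E_j$. Iterated conditioning gives $\mathbb E\,e^{\lambda\mathcal E(\chi)/2}\le2^{|Z|}$. Markov's inequality completes the proof. ∎

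### D.2 Proof of Theorem 4

**Step 1: one event for all sets.** Fix $q$ and $1\le m\le M$, and put $\theta=m/M$. There are at most $(e/\theta)^m$ sets $Z\subseteq[M]$ of size $m$. By Lemma 4.4, with probability at least $1-\exp(-2N^{1/4})$, all of them satisfy
$$\lambda\,\mathcal E(\chi^Z)<2m\log(2e/\theta)+4N^{1/4}.\tag{11}$$
There are at most $N^2$ pairs $(q,m)$. For large $N$, inequality (11) therefore holds for every $q$ and every nonempty $Z$ with probability at least $1-\exp(-N^{1/4})$. We work on this event.

**Step 2: choosing blocks.** Fix $U$ as in the theorem. If $\rho<12$, the claimed lower bound is less than one, so assume $\rho\ge12$. Put
$$q=\lfloor\rho/12\rfloor\ge\rho/24.$$
Let $Z$ index the blocks contained in $U$, and put $m=|Z|$ and $\theta=m/M$.

These blocks cover all but at most $6q$ vertices of each run of $U$. There are $|U|/\rho$ runs, so $3qm\ge|U|/2$. It follows that
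$$\theta\ge\frac\zeta2,\qquad q\theta\ge\frac{\zeta\rho}{48},\qquad q\theta m\ge\frac{\zeta|U|}{12}\ge\frac{N^{1/3}}{12}.\tag{12}$$

**Step 3: comparing energies.** Let $D=\max_j\chi^Z_j$. Theorem 3 and (11) give
$$\log\frac mD\le7+\frac{216\log N}{c_1}\left(\frac{2\log(2e/\theta)}{q\theta}+\frac{4N^{1/4}}{q\theta m}\right).$$
By (12), the second fraction contributes $O(N^{-1/12}\log N)$, which is at most one for large $N$. For the first fraction, use $\log(2e/\theta)\le\log(4e/\zeta)\le4\log(2/\zeta)$. Since $216\cdot2\cdot4\cdot48<10^5$, we obtain
$$\log\frac mD\le8+\frac{C\log(2/\zeta)}{\zeta\rho}\log N.$$

**Step 4: lifting the path.** The block graph induced on $Z$ has a path through $D$ blocks. Each of its edges is realized by an edge of $G$ from a tail to a head. Joining these edges along the chain gives a path in $G[U]$ through the bodies of all $D$ blocks. Hence
$$\operatorname{depth}(G[U])\ge qD\ge e^{-8}\,qm\,N^{-C\log(2/\zeta)/(\zeta\rho)}.$$
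Finally, $qm\ge|U|/6\ge e^{-2}|U|$. ∎

## E Sharpness of the exponent

*Proof of Proposition 5.* Put
$$K=\Big\lfloor\frac N{4p\rho}\Big\rfloor,\qquad X=N^{p\log p/(8c_2\rho)},\qquad L=\min\{K,\lfloor X\rfloor\}.$$

**Construction.** Place $K$ consecutive *groups* of $2p\rho$ vertices inside $(N/2,N]$. Divide the second half of each group into $p$ *candidates*, each an interval of length $\rho$. Collect the groups into *windows* of $L$ consecutive groups, allowing the last window to be shorter.

Process the groups from left to right. A candidate is *free* if none of its vertices reads a vertex kept earlier in the same window. Keep the first free candidate of each group, if there is one. Let $U$ be the union of the kept candidates. All its runs have length $\rho$.

**Size.** Condition on the reads in earlier groups, and let $t$ lie in a candidate. An interval kept $i$ groups earlier is at distance at least $ip\rho$ from $t$. By Assumption 2 and $\log t\ge\frac12\log N$, the probability that $t$ reads a kept vertex of its window is at most
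$$\sum_{i=1}^{L-1}\frac{2c_2\rho}{ip\rho\log N}\le\frac{4c_2\log L}{p\log N}=:\mu.$$
Since $L\le N$ and $p\ge8c_2$, we have $\mu\le1/2$. Since $L\le X$, we also have $2\mu\rho\le\log p$. Each candidate is therefore free with probability at least
$$(1-\mu)^\rho\ge e^{-2\mu\rho}\ge1/p.$$

The candidates of a group are conditionally independent. So the group keeps one with conditional probability at least $1-1/e>0.6$. By stochastic domination and Hoeffding's inequality, at least $K/2$ groups do so, except with probability $e^{-K/50}$.

For large $N$, we have $K\ge N/(8p\rho)\ge N^{2/3}/8$, so the failure probability is at most $\exp(-\sqrt N)$. On success,
$$\frac N{16p}\le\frac{K\rho}2\le|U|\le K\rho\le\frac N{4p}.$$

**Depth.** No edge joins two different runs in the same window. A path thus meets at most one run per window, and
$$\operatorname{depth}(G[U])\le\rho\lceil K/L\rceil.$$
If $L=K$, the right side is $\rho$. Otherwise $L\ge X/2$, and the right side is at most $2\rho K/L\le8|U|/X$. ∎

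## F Cumulative cost of the bit-reversal overlay

*Proof of Corollary 4.7.* The reduction follows Blocki et al. (2019). The choice of a residue class of times is from Alwen, Blocki and Pietrzak (2017).

Let $g$ be the largest power of two not exceeding $N\log\log N/(24C\log N)$. For large $N$, inequality (4) gives
$$\operatorname{depth}(G[U])\ge\frac{cN}{2\sqrt{\log N}}\ge g\tag{13}$$
whenever $|U|\ge N/2$ and $[N]\setminus U$ is a union of at most $g$ intervals.

Fix a pebbling, and let $\tau_i$ be the first time at which $u_i$ holds a pebble. These times increase strictly. For $0\le a<N/(2g)$, the time intervals
$$\mathcal T_a=[\tau_{2ag},\ \tau_{(2a+2)g-1}]$$
are disjoint. We show that each has cost at least $g^2/8$. Suppose that some $\mathcal T_a$ has smaller cost, and let $s'$ be its last time.

**Step 1: a small set of stored vertices.** One of the $g$ times $\tau_i$ with $2ag\le i<(2a+1)g$ has fewer than $g/8$ pebbles. Call it $s$. Likewise, the times of $(s,s']$ in some residue class modulo $g$ have total cost less than $g/8$. Let $\mathcal Q$ consist of these times together with $s$, and put
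$$S=\bigcup_{t\in\mathcal Q}P_t.$$
Then $|S|<g/4$.

**Step 2: a large recomputed set.** Consider the vertices $u_i$ with $(2a+1)g\le i<(2a+2)g$. Their bit-reversal parents form an arithmetic progression $p_0<\dots<p_{g-1}$ with difference $N/g$. Each $p_j$ holds a pebble at some time in $[s,s']$.

Let $U$ be the union of those intervals $(p_{j-1},p_j]$, $1\le j<g$, that avoid $S$. There are at least $g-1-g/4\ge g/2$ of them. Thus $|U|\ge N/2$, and its complement is a union of at most $g$ intervals, so (13) applies.

Every vertex of $U$ holds a pebble at some time in $(s,s']$. Indeed, each of its intervals is empty at time $s$, and the right endpoint is pebbled later. The chain edges then force every earlier vertex of that interval to be pebbled in between.

**Step 3: contradiction.** Let $v\in U$ hold a pebble at time $t\in(s,s']$. Then $t\notin\mathcal Q$. If $t_0$ is the latest time in $\mathcal Q$ before $t$, then $t-t_0\le g-1$ and $P_{t_0}\cap U=\varnothing$.

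By induction on $j$, every vertex of $P_{t_0+j}\cap U$ has depth at most $j$ in $G[U]$. Hence $v$ has depth at most $g-1$. As $v$ was arbitrary, this contradicts (13).

Summing over the intervals $\mathcal T_a$ gives
$$\operatorname{cc}(\operatorname{BRG}(G))\ge\frac N{2g}\cdot\frac{g^2}8=\frac{Ng}{16}=\Omega\Big(\frac{N^2\log\log N}{\log N}\Big).$$
The matching upper bound is (2). ∎
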